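# Scaling Laws for the Minimum Programming Energy of Ideal Passive VTEAM Crossbars

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how the least Joule heat needed to write a typical binary pattern into an erased $N\times N$ passive crossbar grows with $N$, when all row and column waveforms within a fixed voltage range are allowed. The wires are ideal. The cells are identical VTEAM memristors with strictly positive memductance and smooth windows, each vanishing only at the end state toward which it drives the device. Let $\alpha$ be the smaller of the SET and RESET kinetic exponents. If the ratio of the SET window to the RESET window is strictly increasing, as it is for linear windows, the minimum heat has order $N^{2+\alpha/2}$ for $\alpha<2$ and $N^3/\ln N$ for $\alpha\ge2$. For these devices we also find the energy–time trade-off up to constant factors. For the remaining windows, with suitably chosen read levels, the order is $N^{2+\min(\alpha,1)/2}$ up to a factor $\ln^2N$ if the ratio is monotone with a flat stretch, and exactly $N^2\ln N$ if it is not monotone. Conventional write schemes dissipate heat of order $N^3$, so they are asymptotically suboptimal in every case. No device in this family allows a bounded energy per bit.

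**Index Terms.** Memristors, Crossbar Arrays, Joule Losses, Optimal Control, Fading Memory

## I. Introduction

A passive crossbar stores a matrix in resistance switching cells placed at the crossings of $N$ row wires and $N$ column wires. Each cell is commonly modeled as a first-order voltage-controlled memristor,

$$I=G_M(x,V)\,V,\qquad \dot x=f(x,V).\tag{1}$$

Slipko and Pershin [2] treated the heat released in one switching event as an optimal control problem. Slipko, Ascoli, Corinto and Pershin [1] solved that problem for a first-order device under unipolar driving. In the VTEAM model [4], the switching rate is a power $\alpha$ of the excess voltage over a threshold, and they found a transition at $\alpha=2$. Below this value the best unconstrained pulse has $2/(2-\alpha)$ times the threshold voltage, and from this value on the largest available voltage is best. The cost of driving one device to a dynamical attractor is studied in [3].

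Both [1] and [2] name arrays as an intended application. The single-device optimum does not transfer to a passive array, because $2N$ potentials must control $N^2$ cells, and cells that are not being written also dissipate. These half-select losses have been evaluated for prescribed biasing rules, such as the $V/2$ and $V/3$ schemes [5], [6]. With amplitudes independent of $N$, writing a random pattern by such a rule, cell by cell or row by row, costs heat of order $N^3$. We know of no earlier lower bound for arbitrary waveforms beyond the trivial order $N^2$.

Here we close this gap for VTEAM crossbars with ideal wires, up to a logarithmic factor in one borderline class of windows. For the device studied in [1], the transition at $\alpha=2$ reappears in the exponent of the array size. The main step is a lower bound valid for all measurable waveforms, including bipolar ones that make every cell move non-monotonically. We imitate a given waveform by a random list of rectangular write operations, and then bound the information in the list by the heat of the waveform.

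Several ingredients are borrowed. Replacing a continuous evolution by randomly sampled steps goes back to Maurey's empirical method [10] and is used in Campbell's random compiler [11]. Stochastic coincidence of row and column pulses is a known way to update crossbars [12]. One of our protocols uses Lupanov's decomposition of Boolean matrices [9]. Our classification of windows is based on the fixed points under alternating pulses studied by Pershin and Slipko [7], which are closely related to fading memory [8].

Sec. II defines the control problem and the model. Sec. III states the results and proves them for the class containing the device of [1]. Secs. IV and V contain the discussion and conclusions. The Appendix treats the other windows.

## II. Methods

### A. Energy Minimization for a Crossbar

A *protocol* of duration $T$ consists of measurable row potentials $u_i(t)$ and column potentials $v_j(t)$, $1\le i,j\le N$, such that every cell voltage $V_{ij}=u_i-v_j$ lies in a fixed range $[V_2',V_2]$. We choose the unit of voltage so that $\max\{V_2,|V_2'|\}=1$, and we fix a unit of time. Each state $x_{ij}\in[0,1]$ obeys (1), starting from $x_{ij}(0)=0$. We assume only that $0<G_{min}\le G_M\le G_{max}$. The Joule heat is

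$$Q=\int_0^T\sum_{i,j}G_M(x_{ij},V_{ij})V_{ij}^2\,dt .\tag{2}$$

Fix two *read levels* $0<x_L<x_H<1$. A protocol *writes* a pattern $M\in\{\pm1\}^{N\times N}$ if $x_{ij}(T)\ge x_H$ wherever $M_{ij}=1$, and $x_{ij}(T)\le x_L$ wherever $M_{ij}=-1$. Let $Q(M,T)$ be the infimum of (2) over such protocols, and let $Q(M)=\inf_TQ(M,T)$.

Throughout, $N$ is sufficiently large. Constants, including those hidden in $\lesssim$ and $\asymp$, may depend on the device, the voltage range and the read levels. They never depend on $N$, $T$, $M$ or the protocol.

*Remark 1.* Floating lines and feedback produce some potentials $u_i(t)$, $v_j(t)$. Lower bounds for protocols therefore cover these techniques too.

### B. The VTEAM Model

Let the signs $+$ and $-$ denote RESET and SET, and let $z_+=\max\{z,0\}$. The VTEAM state equation is

$$\dot x=a_+(V)f_+(x)-a_-(V)f_-(x),\qquad a_\pm(V)=\kappa_\pm(\pm V-\theta_\pm)_+^{\alpha_\pm}.\tag{3}$$

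Here $\kappa_\pm,\alpha_\pm>0$, and the thresholds satisfy $0<\theta_+<V_2$ and $0<\theta_-<|V_2'|$. The windows $f_\pm$ are $C^1$ on $[0,1]$ and positive, except that $f_+(1)=f_-(0)=0$. We put

$$\alpha=\min\{\alpha_+,\alpha_-\},\qquad\beta=\min\{\alpha,1\},\qquad\theta=\min\{\theta_+,\theta_-\}.$$

Define the *balance function* and a new state variable by

$$\rho=\frac{f_-}{f_++f_-},\qquad y=\int_0^x\frac{dx'}{f_+(x')+f_-(x')}\in[0,\ell].$$

Regarding $\rho$ as a function of $y$, Eq. (3) becomes

$$\dot y=a_+F_+(y)+a_-F_-(y),\qquad F_+=1-\rho,\quad F_-=-\rho .\tag{4}$$

We have $\rho(0)=0$, $\rho(\ell)=1$, and $0<\rho<1$ in between. Let $L=\max|d\rho/dy|$, and let $\Phi_\pm^d$ be the time-$d$ flow of $F_\pm$. A stimulus of one polarity $\varepsilon$ acts as $\Phi_\varepsilon^d$, where $d=\int a_\varepsilon\,dt$ is its *dose*.

Every device lies in exactly one of three classes.

- **Class A:** $\rho$ is strictly increasing. This includes the windows $f_+=1-x$, $f_-=x$ used in [1].
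- **Class B:** $\rho$ is nondecreasing and is constant on some interval.
- **Class C:** $\rho$ is not monotone.

*Remark 2.* Under fast alternating pulses, the averaged dynamics has its fixed points where $\rho$ equals the RESET share of the dose [7]. In class A there is exactly one, and it attracts every initial state, so the device has fading memory. Class B admits an interval of neutral fixed points, and class C admits a repelling one.

## III. Analysis and Results

In Sec. III-D we define a set of *typical* patterns, depending only on $N$, the device and the read levels. It contains all but a fraction $e^{-N^2/64}$ of the patterns.

### A. Optimal Unconstrained Energy

**Theorem 1.** *Under the assumptions of Sec. II, the minimum heat for a typical pattern $M$ is as follows.*

| Device | Minimum heat |
|---|---|
| Class A, $\alpha<2$ | $Q(M)\asymp N^{2+\alpha/2}$ |
| Class A, $\alpha\ge2$ | $Q(M)\asymp N^3/\ln N$ |
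| Class B | $N^{2+\beta/2}/\ln^2N\lesssim Q(M)\lesssim N^{2+\beta/2}$ |
| Class C | $Q(M)\asymp N^2\ln N$ |

*The lower bounds hold for any read levels, even if a quarter of the cells may be written incorrectly. The upper bounds hold for every pattern. In class A they hold for any read levels, and in classes B and C for suitable levels that depend only on the device.*

### B. Optimal Constrained Energy

**Theorem 2.** *Consider a class A device with any read levels, and put $\tau=T/N$. There are constants $c_1>0$ and $C_1\ge4$ such that a typical pattern $M$ cannot be written if $\tau<c_1$, while for $\tau\ge C_1$,*

$$Q(M,T)\asymp\begin{cases}N^3\,\max\{\tau^{-1/\alpha},N^{-1/2}\}^{2-\alpha},&\alpha<2,\\[2pt] N^3/\ln\min\{\tau,N\},&\alpha\ge2.\end{cases}\tag{5}$$

*The lower bounds persist if a quarter of the cells may be wrong. The upper bound holds for every pattern, and even for the exact programming of any analog matrix with entries in $[x_L,x_H]$.*

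A protocol can be padded with zero voltage, so $Q(M,T)$ is nonincreasing in $T$. Class A of Theorem 1 therefore follows from Theorem 2 as $T\to\infty$. The rest of this section proves Theorem 2.

### C. Protocols Attaining the Bounds

Let $\delta_0=\min\{\theta,\,V_2-\theta_+,\,|V_2'|-\theta_-\}$. Given a polarity $\varepsilon$, a set $S$ of rows, a set $B$ of columns and an overdrive $0<\delta\le\delta_0$, the *rectangle pulse* is

$$u_i=\varepsilon\theta_\varepsilon\mathbf 1_S(i),\qquad v_j=-\varepsilon\delta\,\mathbf 1_B(j).$$

Only the cells of $S\times B$ move, and the power is at most $2G_{max}N(\theta_\varepsilon^2|S|+\delta^2|B|)$. Delivering a dose $d$ to these cells takes

$$\text{time }\ \frac{d}{\kappa_\varepsilon\delta^{\alpha_\varepsilon}},\qquad\text{heat}\ \lesssim\ \frac{d\,N\,(|S|+\delta^2|B|)}{\delta^{\alpha_\varepsilon}}.\tag{6}$$

Take an analog target with entries in $[x_L,x_H]$, and choose $\varepsilon$ with $\alpha_\varepsilon=\alpha$. One RESET pulse on the whole array brings all cells to $x_L$ if $\varepsilon=+$, or to $x_H$ if $\varepsilon=-$. It takes time $O(1)$ and heat $O(N^2)$. Each cell then needs a dose $d_{ij}=O(1)$ of polarity $\varepsilon$.

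Slicing at its distinct values expresses $(d_{ij})$ as a nonnegative combination of $0$–$1$ matrices with total weight $\max d_{ij}$. Doses of one polarity add, and (6) is linear in $d$. It thus suffices to deliver a unit dose to an arbitrary set of cells.

**Case 1: $\alpha<2$.** Use one rectangle pulse per row. The whole protocol takes time at most $C_2N\delta^{-\alpha}$ for a constant $C_2$, and heat $O(N^2(1+N\delta^2)\delta^{-\alpha})$. Choose

$$\delta=\max\{(C_2/\tau)^{1/\alpha},N^{-1/2}\},$$

which is at most $\delta_0$ if $C_1$ and $N$ are large. The duration is at most $T$, and the heat is $O(N^3\delta^{2-\alpha})$.

**Case 2: $\alpha\ge2$.** Take $\delta=\delta_0$ and $k=\lfloor\frac12\log_2\min\{\tau,N\}\rfloor$. Following [9], divide the rows into $\lceil N/k\rceil$ bands of at most $k$ rows. Within a band, group the columns by their $0$–$1$ content. There are at most $2^k$ groups, and one rectangle pulse serves each group.

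The duration is $O(N2^k)=O(N\sqrt\tau)$, which is at most $T$ if $C_1$ is large. The groups of a band contain $N$ columns in total, and $k2^k\le N$. The heat is therefore

$$O\big((N/k)\,N\,(k2^k+N)\big)=O(N^3/k).$$

This proves the upper bounds in (5).

### D. The Information Carried by a Waveform

This subsection applies to all three classes.

**Typical patterns.** An *operation* is a quadruple $(\varepsilon,m,S,B)$, where $m\ge0$ is an integer. It applies $\Phi_\varepsilon^{2^{-m}}$ to the cells of $S\times B$. A finite list of operations, applied in order to the erased array, produces a matrix $Z\in[0,\ell]^{N\times N}$.

We fix a reference probability law $\Pi$ on lists. The length is $n\ge0$ with probability $2^{-n-1}$. Given the length, the operations are independent with law

$$\tfrac12\,2^{-m-1}\,\pi(S)\,\pi(B),\qquad \pi(S)=\Big[(N+1)\binom N{|S|}\Big]^{-1}.$$

Let $\chi(y)$ equal $-1$ up to the lower read level, equal $1$ from the upper read level on, and be linear in between. Let $K$ be its Lipschitz constant. Write $\langle M,\chi(Z)\rangle=\sum M_{ij}\chi(Z_{ij})$. We call $M$ *typical* if

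$$\mathbb E_\Pi\exp\big(\tfrac14\langle M,\chi(Z)\rangle\big)\le e^{3N^2/64}.$$

Below, $D(\cdot\|\cdot)$ denotes relative entropy.

**Lemma 1.** *At most a fraction $e^{-N^2/64}$ of the patterns is not typical. Suppose that a protocol writes at least three quarters of the cells of a typical $M$ correctly, and that a random list with law $P$ satisfies*

$$\sum_{i,j}\mathbb E\,|\chi(Z_{ij})-\chi(y_{ij}(T))|\le N^2/4.\tag{7}$$

*Then $D(P\|\Pi)\ge N^2/64$.*

*Proof.* For fixed $Z$, the average of $\exp(\frac14\langle M,\chi(Z)\rangle)$ over all $M$ is at most $\cosh(1/4)^{N^2}\le e^{N^2/32}$. Markov's inequality gives the first claim.

Under the hypotheses, $\langle M,\chi(y(T))\rangle\ge N^2/2$, so $\mathbb E_P\langle M,\chi(Z)\rangle\ge N^2/4$. Jensen's inequality gives $D(P\|\Pi)\ge\mathbb E_PX-\ln\mathbb E_\Pi e^X$ for every bounded $X$. Taking $X=\frac14\langle M,\chi(Z)\rangle$ yields $D(P\|\Pi)\ge N^2/16-3N^2/64$. ∎

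**Active instants.** Fix a protocol. Let $\sigma(t)\le1$ be the root mean square cell voltage. In terms of the means and variances of the potentials over the lines,

$$\sigma^2=N^{-2}\sum_{i,j}V_{ij}^2=\operatorname{Var}u+\operatorname{Var}v+(\bar u-\bar v)^2.$$

Let $\mathcal A$ be the set of instants at which some cell is beyond a threshold. Since $|u_i-\bar u|^2\le N\operatorname{Var}u$, and likewise for $v$, the Cauchy–Schwarz inequality gives $V_{ij}^2\le3N\sigma^2$. Hence

$$N\sigma(t)^2\ge\theta^2/3\quad(t\in\mathcal A),\qquad Q\ge G_{min}N^2\int_{\mathcal A}\sigma^2\,dt.\tag{8}$$

**A random list imitating the protocol.** Let

$$\psi(z)=\tfrac12\sin^2\big(\pi(z-1)/4\big)\ \text{ on }[1,5],\qquad\psi=0\ \text{ elsewhere}.$$

This is a probability density, $\psi\le\frac12$, and $\sqrt\psi$ is Lipschitz on $\mathbb R$. For $t\in\mathcal A$, a polarity $\varepsilon$, a scale $h\in(0,1]$ and an offset $s\in\mathbb R$, put

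$$p_i=\psi\Big(\frac{\varepsilon u_i-\theta_\varepsilon-s}{h}\Big),\qquad q_j=\psi\Big(\frac{s-\varepsilon v_j}{h}\Big).$$

With $z=\varepsilon V_{ij}-\theta_\varepsilon\le1$, we have

$$\int p_iq_j\,ds=h\,(\psi*\psi)(z/h).\tag{9}$$

The convolution $\psi*\psi$ is supported in $[2,10]$. Substituting $w=z/h$ therefore gives

$$c_\varepsilon\int_0^1\!\!\int p_iq_j\,h^{\alpha_\varepsilon-2}\,ds\,dh=a_\varepsilon(V_{ij}),\qquad c_\varepsilon=\frac{\kappa_\varepsilon}{\int_2^{10}(\psi*\psi)(w)\,w^{-\alpha_\varepsilon-1}dw}.\tag{10}$$

Only offsets in $U=\{s:\ q_j>0\text{ for some }j\}$ contribute. This set is a union of $N$ intervals of length $4h$, and any two column potentials differ by at most $2$. Thus

$$|U|/h\le\min\{4N,\,6/h\}.\tag{11}$$

A *step rule* is a measurable function $\eta(t,h)\in[N^{-2},1]$ whose values are powers of two, $\eta=2^{-m}$. Given a step rule, draw a Poisson process of marks $(t,\varepsilon,h,s)$, with $t\in\mathcal A$ and $s\in U$, of intensity

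$$\eta(t,h)^{-1}\,c_\varepsilon h^{\alpha_\varepsilon-2}\,ds\,dh\,dt.\tag{12}$$

By (11), the total intensity is finite. For each mark, put row $i$ in $S$ with probability $p_i$ and column $j$ in $B$ with probability $q_j$, all independently. Order the operations $(\varepsilon,m,S,B)$ by $t$. Let $P$ be the law of this list, and let $Z(t)$ be the result of the operations up to time $t$. The list is only a tool of the proof and is never applied to the array.

**Lemma 2.** *Fix a cell, and write $\Delta=Z_{ij}-y_{ij}$, $R_{ij}=\mathbb E\Delta^2$ and $a=a_+(V_{ij})+a_-(V_{ij})$. Then $R_{ij}$ is absolutely continuous, $R_{ij}(0)=0$, and almost everywhere*

$$\dot R_{ij}\le-2a\,\mathbb E\big[\Delta\,(\rho(Z_{ij})-\rho(y_{ij}))\big]+C_0\,\nu_{ij},\tag{13}$$

*where $C_0=1+\ell L$ and*

$$\nu_{ij}=\sum_\varepsilon c_\varepsilon\int_0^1\!\!\int\eta\,p_iq_j\,h^{\alpha_\varepsilon-2}\,ds\,dh$$

*on $\mathcal A$, with $\nu_{ij}=0$ elsewhere. For a constant step rule, $\nu_{ij}=\eta a$.*

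*Proof.* The operations that hit the cell form a Poisson process whose intensity is (12) multiplied by $p_iq_j$. Such an operation changes $Z_{ij}$ by at most $\eta$ in modulus, and the change differs from $\eta F_\varepsilon(Z_{ij})$ by at most $L\eta^2/2$. It therefore changes $\Delta^2$ by at most $2\eta\Delta F_\varepsilon(Z_{ij})+C_0\eta^2$.

By (10), the jumps contribute at most $2\sum_\varepsilon a_\varepsilon\mathbb E[\Delta F_\varepsilon(Z_{ij})]+C_0\nu_{ij}$ to $\dot R_{ij}$. By (4), the motion of $y_{ij}$ contributes $-2\sum_\varepsilon a_\varepsilon\mathbb E[\Delta F_\varepsilon(y_{ij})]$. Finally, $F_\varepsilon(Z)-F_\varepsilon(y)=-(\rho(Z)-\rho(y))$ for both polarities. ∎

**Entropy of the list.** At an active instant, define

$$\Gamma(h)=\frac1N\sum_i\min\Big\{1,\frac{|u_i-\bar u|^3}{h^3}\Big\}+\frac1N\sum_j\min\Big\{1,\frac{|v_j-\bar v|^3}{h^3}\Big\},$$

$$J(h)=\begin{cases}\ln(e\sigma/h),&h\le\sigma,\\ \sigma^2/h^2+\Gamma(h)\ln(eh/\sigma),&h>\sigma,\end{cases}$$

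$$H(h)=\min\{N,1/h\}\ln N+NJ(h).$$

The bound $\min\{1,|z|^3\}\le z^2$ and termwise integration give

$$\Gamma(h)\le\sigma^2/h^2,\qquad\int_0^\infty\Gamma(h)\,h\,dh\le\tfrac32\sigma^2.\tag{14}$$

Finally, set $\Psi(\sigma)=\sigma^\alpha$ if $\alpha<2$, and $\Psi(\sigma)=\sigma^2\ln(e/\sigma)$ if $\alpha\ge2$. On $(0,1]$ this function is increasing, concave as a function of $\sigma^2$, and at most $\sigma^\beta$.

**Lemma 3.** *For every step rule,*

$$D(P\|\Pi)\lesssim1+\int_{\mathcal A}\int_0^1\frac{H(h)}{\eta(t,h)}\,h^{\alpha-1}\,dh\,dt.\tag{15}$$

*For a constant step rule,*

$$D(P\|\Pi)\lesssim1+\frac N\eta\int_{\mathcal A}\Psi(\sigma)\,dt.\tag{16}$$

*Proof. Step 1: reduction to one mark.* Relative entropy is convex, so it is at most the expectation of its value conditional on the marks. That conditional value is

$$\ln2+\sum_{\text{marks}}\big[(m+3)\ln2+D(P_S\|\pi)+D(P_B\|\pi)\big],\tag{17}$$

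where $P_S$ and $P_B$ are the laws of the two sets. Here $m\lesssim\ln N$. We treat $P_B$. The law $P_S$ has the same form after reflecting and shifting $s$.

Let $\bar q\le\frac12$ be the mean of the $q_j$. A binomial probability is at most one, so $\pi(B)\ge\bar q^{|B|}(1-\bar q)^{N-|B|}/(N+1)$. Consequently

$$D(P_B\|\pi)\le\ln(N+1)+\sum_jD\big(\mathrm{Ber}(q_j)\|\mathrm{Ber}(\bar q)\big).$$

Put $\varphi(p,q)=p\ln(p/q)-p+q\ge0$. For $p,q\le\frac12$ we have $D(\mathrm{Ber}(p)\|\mathrm{Ber}(q))\le2\varphi(p,q)$. Indeed, both sides and their first $p$-derivatives vanish at $p=q$, and the second derivatives satisfy $1/(p(1-p))\le2/p$. Also, $\bar q$ minimizes $\sum_j\varphi(q_j,\cdot)$. Hence, for every positive function $g$,

$$D(P_B\|\pi)\le\ln(N+1)+2\sum_j\varphi\big(q_j,g(s)\big).\tag{18}$$

*Step 2: integration over the offset.* We claim that $g$ can be chosen so that

$$\frac1h\int_{\mathbb R}\sum_j\varphi(q_j,g(s))\,ds\lesssim NJ(h).\tag{19}$$

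Shift $s$ by $\varepsilon\bar v$ and rescale it by $h$. Then $q_j=\psi(s-z_j)$, where $z_j=\varepsilon(v_j-\bar v)/h$ and $N^{-1}\sum z_j^2\le r^2$ with $r=\sigma/h$. Write $\psi_z=\psi(\cdot-z)$ and $I(z)=\int\varphi(\psi_z,g)\,ds$. We must bound the average of the $I(z_j)$.

If $r\ge1$, take the density $g=e^{-|s|/r}/(2r)$. Then $I(z)\le\ln r+(|z|+5)/r$, and the average is at most $\ln r+6$.

If $r<1$, take $g=\psi+r^2e^{-|s|}$. For $|z|>1$, using $g\ge r^2e^{-|s|}$ inside the logarithm gives

$$I(z)\le2\ln(1/r)+|z|+5+2r^2\lesssim z^2+\ln(e/r).$$

For $|z|\le1$ we use the inequality

$$\varphi(p,q)\lesssim(\sqrt p-\sqrt q)^2\big(1+(\ln(p/q))_+\big).$$

It holds because the ratio of the two sides depends only on $p/q$, is continuous, and has finite limits at $0$, $1$ and $\infty$. Now split the integral into two parts.

- On $(1,5)$,
$$\varphi(\psi_z,g)\le\varphi(\psi_z,\psi)+r^2e^{-|s|}\lesssim z^2\big(1+\ln(1/\psi)\big)+r^2e^{-|s|},$$
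and $\ln(1/\psi)$ is integrable there.
- Outside $(1,5)$, we have $\psi_z\lesssim z^2$, and $\psi_z$ vanishes except on a subset of $[0,6]$ of length at most $|z|$. In this region,
$$\varphi(\psi_z,g)\le\psi_z\,\big(2\ln(1/r)+6\big)+r^2e^{-|s|}.$$

For all $z$, therefore,

$$I(z)\lesssim r^2+z^2+\min\{1,|z|^3\}\ln(e/r).$$

Averaging over $j$ proves (19).

The expectation of the sum in (17) is the integral of its summand against (12). Apply (11) to the terms of order $\ln N$, apply (18)–(19) to the rest, and use $h^{\alpha_\varepsilon}\le h^\alpha$. This gives (15).

*Step 3: integration over the scale.* For (16), it remains to show that $\int_0^1H(h)h^{\alpha-1}dh\lesssim N\Psi(\sigma)$.

Let $\alpha<2$. By the first bound in (14) and the substitution $h=\sigma w$,

$$\int_0^1Jh^{\alpha-1}dh\lesssim\sigma^\alpha\Big[\int_0^1\ln(e/w)\,w^{\alpha-1}dw+\int_1^\infty\ln(ew)\,w^{\alpha-3}dw\Big]\lesssim\sigma^\alpha.$$

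The first term of $H$ contributes $O(N^{1-\beta}\ln^2N)$. Since $\beta>\alpha/2$, this is $O(N^{1-\alpha/2})$, which is $O(N\sigma^\alpha)$ by (8).

Let $\alpha\ge2$. Then $h^{\alpha-1}\le h$, and the second bound in (14) gives

$$\int_0^1Jh\,dh\lesssim\sigma^2+\sigma^2\ln(1/\sigma)+\ln(e/\sigma)\int_0^1\Gamma h\,dh\lesssim\Psi(\sigma).$$

The first term of $H$ contributes $O(\ln N)$, which is $O(N\Psi(\sigma))$ by (8) and the monotonicity of $\Psi$. ∎

### E. Shortest Programming Time and Least Heat in Class A

Let a protocol write at least three quarters of a typical pattern correctly. Put $\omega=\min\{\ell/2,1/(6K)\}$. Since $\rho$ is continuous and strictly increasing, its difference quotients over distances at least $\omega$ have a positive minimum $\lambda$. For all $Z,y\in[0,\ell]$, therefore,

$$(Z-y)(\rho(Z)-\rho(y))\ge\lambda\big((Z-y)^2-\omega^2\big).$$

Choose a constant step $\eta\le2\lambda\omega^2/C_0$, independent of $N$. By Lemma 2,

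$$\dot R_{ij}\le-2\lambda a\,(R_{ij}-2\omega^2).$$

Hence $R_{ij}\le2\omega^2$ at all times, however large the total dose is. This is the step that uses fading memory. Since $K\sqrt2\,\omega\le\frac14$, condition (7) holds. Lemma 1 and (16) now give

$$\int_{\mathcal A}\Psi(\sigma(t))\,dt\gtrsim N.\tag{20}$$

As $\Psi\le1$, this forces $T\ge c_1N$ for a constant $c_1>0$.

Let $\bar\sigma^2$ be the mean of $\sigma^2$ over $\mathcal A$. Jensen's inequality turns (20) into $|\mathcal A|\,\Psi(\bar\sigma)\gtrsim N$. Together with $|\mathcal A|\le T$ and (8), this yields

$$\Psi(\bar\sigma)\gtrsim\frac1\tau,\qquad\bar\sigma\gtrsim N^{-1/2},\qquad Q\gtrsim N^2|\mathcal A|\bar\sigma^2\gtrsim N^3\frac{\bar\sigma^2}{\Psi(\bar\sigma)}.$$

**Case 1: $\alpha<2$.** Here $\bar\sigma\gtrsim\max\{\tau^{-1/\alpha},N^{-1/2}\}$ and $Q\gtrsim N^3\bar\sigma^{2-\alpha}$.

**Case 2: $\alpha\ge2$.** Here $\Psi(\sigma)\le\sigma$, so $1/\bar\sigma\lesssim\min\{\tau,N\}$. For $\tau\ge C_1$ it follows that

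$$Q\gtrsim N^3/\ln(e/\bar\sigma)\gtrsim N^3/\ln\min\{\tau,N\}.$$

These are the lower bounds in (5), and Theorem 2 is proved. ∎

## IV. Discussion

For class A, Theorem 2 gives the array counterparts of the control regimes found for one device in [1].

1. If $T<c_1N$, a typical pattern cannot be written at any cost.
2. If $\alpha<2$, the least heat decreases like $T^{1-2/\alpha}$ from $T=C_1N$ until $T$ has order $N^{1+\alpha/2}$. Further time gains only a constant factor.
3. If $\alpha\ge2$, a fixed overdrive is optimal up to constants. Time beyond $C_1N$ saves at most a factor of order $\ln N$, obtained by writing several rows together.

The protocols attaining (5) are unipolar after one uniform preset. In class A, therefore, bipolar corrections and high-frequency driving can improve on them by at most a constant factor.

The link with the single-device optimum is explicit when all conductances are equal. Consider a rectangle pulse on one row and $n$ columns, with threshold $\theta$. Its heat per unit dose is proportional to

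$$\big(N\theta^2+2n\theta\delta+Nn\delta^2\big)\,\delta^{-\alpha}.$$

For $N=n=1$ and $\alpha<2$, the minimum is at $\theta+\delta=2\theta/(2-\alpha)$, the voltage found in [1]. For large $n$ it moves to $\delta\approx\theta\sqrt{\alpha/((2-\alpha)n)}$. As an example, take $\alpha=1$, $N=1024$ and $n=512$. The single-device choice $\delta=\theta$, which coincides with the $V/2$ scheme, dissipates about $11$ times more heat than $\delta=\theta/\sqrt n$.

The windows affect only a prefactor of the single-device energy, but they can change the exponent for an array. Take $f_+=1-x$ and $f_-=xe^{-bx}$ with $b\ge0$. The logarithmic derivative of $f_-/f_+$ is $1/x+1/(1-x)-b$. The device is thus in class A for $b\le4$ and in class C for $b>4$. With $\alpha\ge2$ and suitable read levels, the least heat falls from order $N^3/\ln N$ to order $N^2\ln N$ as $b$ crosses $4$.

These conclusions concern an idealized array. Line resistance, selectors, noise and device variability are absent, and the heat of charging the lines is not counted. The near-threshold protocol needs thresholds matched to within its overdrive, and the class C protocol amplifies mismatch along with the signal. The constants also depend on $G_{max}/G_{min}$, which can be large.

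## V. Conclusions

For ideal passive crossbars of identical VTEAM devices, we have determined the growth of the least programming heat over all waveforms. The result is sharp up to constants in classes A and C, and up to $\ln^2N$ in class B, with device-adapted read levels in B and C. The exponent depends only on $\alpha$ and on the monotonicity of the window ratio. In every class, the heat per bit grows more slowly than $N$ but at least as fast as $\ln N$. Removing the logarithmic gap in class B, and including line resistance and variability, remain open problems.

## Appendix

We prove the rows of Theorem 1 for classes B and C.

### A. A Lower Bound for Every Device

We show that $Q\gtrsim N^2\ln N$ in all three classes. Suppose that a protocol with $Q\le cN^2\ln N$ writes at least three quarters of a typical pattern correctly, where $c$ is a small constant.

The rates vanish for $|V|\le\theta$ and are bounded on the admissible range, so $a_+(V)+a_-(V)\lesssim V^2$. The total doses $d_{ij}=\int(a_++a_-)\,dt$ therefore satisfy $\sum d_{ij}\lesssim Q$. By Markov's inequality, if $c$ is small enough, at least $15/16$ of the cells have $e^{2Ld_{ij}}\le N^{\beta/8}$.

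Choose a constant step rule $\eta\asymp N^{-\beta/4}$. Lemma 2 gives $\dot R_{ij}\le a(2LR_{ij}+C_0\eta)$. For the cells just described, Grönwall's inequality yields

$$R_{ij}(T)\le\frac{C_0\eta}{2L}\,e^{2Ld_{ij}}\lesssim N^{-\beta/8}.$$

Each remaining cell contributes at most $2$ to the left side of (7). That side is thus at most $N^2/8+o(N^2)$, and (7) holds.

On $\mathcal A$, Eq. (8) gives $\Psi(\sigma)\le\sigma^\beta\lesssim N^{1-\beta/2}\sigma^2$. By (16) and (8),

$$D(P\|\Pi)\lesssim1+N^{-\beta/4}Q=o(N^2).$$

This contradicts Lemma 1. ∎

### B. Class C: Amplifying a Faint Pattern

There are states $y_0<y_1$ with $\rho(y_1)<\rho(y_0)$, and both are necessarily in $(0,\ell)$. Choose a RESET dose $d_+$ taking $y_0$ to $y_1$ and a SET dose $d_-$ taking $y_1$ to $y_0$. The $C^1$ map $\Phi=\Phi_-^{d_-}\circ\Phi_+^{d_+}$ fixes $y_0$. The derivative of a scalar flow is the ratio of the final velocity to the initial velocity, so

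$$\Phi'(y_0)=\frac{1-\rho(y_1)}{1-\rho(y_0)}\cdot\frac{\rho(y_0)}{\rho(y_1)}>1.$$

Hence there are $\Lambda>1$ and $0<\gamma<\ell-y_0$ with $\Phi(y)-y_0\ge\Lambda(y-y_0)$ on $[y_0,y_0+\gamma]$. Take the read levels corresponding to $y_0$ and $y_0+\gamma$. Using rectangle pulses with $\delta=\delta_0$, proceed as follows.

1. Bring all cells to $y_0$. This costs heat $O(N^2)$.
2. Row by row, move the cells with $M_{ij}=1$ to $y_0+\gamma/N$. The dose is $O(1/N)$, so by (6) the total heat is $O(N^2)$.
3. Apply $\Phi$ to the whole array until these cells reach or pass $y_0+\gamma$. The other cells return to $y_0$ after each period. At most $\lceil\ln N/\ln\Lambda\rceil$ periods are needed, each costing $O(N^2)$.

This writes any $M$ with heat $O(N^2\ln N)$, matching Appendix A. ∎

### C. Class B: Upper Bound

The protocols of Sec. III-C do not use the monotonicity of $\rho$. They give heat $O(N^{2+\alpha/2})$ for $\alpha\le1$. It remains to achieve $O(N^{5/2})$ for $\alpha>1$.

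Let $\rho$ be constant on $[y_0-2\gamma,y_0+2\gamma]\subset(0,\ell)$. Take the read levels corresponding to $y_0\pm\gamma$, and bring all cells to $y_0$. While the states stay in this interval, a rectangle pulse with $\delta=\delta_0$ translates its cells by any chosen amount $\pm d$, with heat $O(N^2d)$.

We use the sign-rounding argument of the classical "unbalancing lights" problem [13]. Let $\xi$ be uniform on $\{\pm1\}^N$, and put $\zeta_i=\operatorname{sgn}\sum_jM_{ij}\xi_j$, with $\operatorname{sgn}0=0$. By symmetry,

$$\mathbb E[\zeta_i\xi_j]=c_NM_{ij},\qquad c_N=\frac1N\,\mathbb E\Big|\sum_j\xi_j\Big|\ge\frac1{\sqrt{3N}}.$$

The last bound follows from Hölder's inequality, since the sum has second moment $N$ and fourth moment at most $3N^2$.

Each matrix $\zeta\xi^{\mathsf T}$ is a signed sum of at most four rectangle indicators. Thus $\gamma M$ is a finite signed combination of rectangles with total absolute weight $W\le4\gamma\sqrt{3N}$. Divide all weights by an integer $n\ge W/\gamma$, and apply the resulting pulse sequence $n$ times.

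Each repetition starts within $\gamma$ of $y_0$ and moves every cell by at most $\gamma$ in total, so no cell leaves the interval. The final states are $y_0+\gamma M_{ij}$, and the heat is $O(N^{5/2})$. ∎

### D. Class B: Lower Bound

Since $\rho$ is nondecreasing, Lemma 2 gives $\dot R_{ij}\le C_0\nu_{ij}$. Sampling errors can now accumulate, so we adapt the step to the scale. Put $w(h)=\min\{1,\sigma/h\}$, and let $\eta(t,h)$ be the largest power of two not exceeding

$$\frac{\theta\,w(h)}{\sqrt{3N}\,\sigma}.$$

By (8), $\eta\le1$. Since $w\ge\sigma$, we also have $\eta\gtrsim N^{-1/2}$, so this is a step rule. Splitting the integral at $h=\sigma$ and using (8) gives

$$\int_0^1w(h)\big(1+(\ln(\sigma/h))_+\big)h^{\alpha-1}dh\lesssim\sigma^\beta\ln N.\tag{21}$$

The integral (9) is at most $h$, and it vanishes unless the cell is beyond a threshold. At most $N^2\sigma^2/\theta^2$ cells are beyond a threshold. By (21),

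$$\sum_{i,j}\nu_{ij}\lesssim N^2\sigma^2\int_0^1\eta\,h^{\alpha-1}dh\lesssim N^{3/2}\sigma^{1+\beta}\ln N.$$

By (8), $\min\{N,1/h\}\lesssim Nw^2$. Together with (14), this gives

$$H(h)\lesssim Nw(h)^2\big(1+(\ln(\sigma/h))_+\big)\ln N.$$

A second application of (21) yields

$$\int_0^1\frac{H(h)}{\eta}\,h^{\alpha-1}dh\lesssim N^{3/2}\sigma^{1+\beta}\ln^2N.$$

On $\mathcal A$ we have $N^{3/2}\sigma^{1+\beta}\lesssim N^{2-\beta/2}\sigma^2$. Integrating in time, and using (8) and (15), we obtain

$$\sum_{i,j}R_{ij}(T)+D(P\|\Pi)\lesssim1+N^{-\beta/2}\,Q\ln^2N.\tag{22}$$

Suppose that $Q\le cN^{2+\beta/2}/\ln^2N$ with $c$ small enough. By Cauchy–Schwarz, the left side of (7) is at most $KN(\sum R_{ij}(T))^{1/2}$, so (22) implies both (7) and $D(P\|\Pi)<N^2/64$. By Lemma 1, the protocol cannot write three quarters of a typical pattern correctly. This completes the proof of Theorem 1. ∎
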